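# A UNIFORM GUMBEL APPROXIMATION AND FULL-RANGE CONFIDENCE BANDS IN WICKSELL'S PROBLEM

Claude

*Autonomous unpublished manuscript*

*Abstract:* The known Gumbel limit for the maximal deviation of the kernel estimator in Wicksell's problem concerns a fixed, regular distribution of sphere sizes and an interval that avoids both ends of its support. We show that, after studentization, no regularity of that distribution is needed. For sufficiently smooth polynomial kernels, we bound the approximation error at every sample size, with constants that depend only on the kernel. The bound is small when the interval contains many bandwidths and the expected number of observations per bandwidth dominates $(\log n)^3$. Under a skewness condition on the kernel, the exponent 3 cannot be lowered. For Hölder densities on $[0,1]$ of known smoothness, we obtain undersmoothed bands on all of $[0,1]$ with a uniformly polynomial coverage error. If the Hölder constant is also known, a second band attains the minimax order of width, for which we prove local lower bounds.

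*Key words and phrases:* Abel integral equation, extremes of Gaussian processes, honest confidence bands, ill-posed inverse problem, stereology.

## 1. Introduction

Spheres of random sizes are scattered in an opaque body, and only their circular profiles on a plane section can be measured. Recovering the size distribution from such data is the problem of Wicksell (1925). Let $F$ be the distribution of the squared sphere radii on $(0,\infty)$, with finite mean radius $m=\int x^{1/2}dF(x)$. The squared profile radii $Z_1,\dots,Z_n$ are independent, with distribution $G$ and density

$$g(y)=\frac1{2m}\int_{(y,\infty)}(x-y)^{-1/2}\,dF(x),\qquad y\ge0.\tag{1.1}$$

The kernel estimator of the density $f$ of $F$ goes back to Taylor (1983) and Hall and Smith (1988). Wojdyła and Szkutnik (2018), henceforth WS, adapted the method of Bickel and Rosenblatt (1973) and Bissantz et al. (2007) to prove a Gumbel limit for its maximal deviation, and derived confidence bands from it. In their theorem $F$ is fixed and supported on $[0,1]$, $g^{1/2}$ has a bounded derivative, and the supremum is over a fixed $[a,b]\subset(0,1)$ on which $g$ is bounded away from zero. No error bound is given. Wojdyła (2021) later proved consistency of smoothed bootstrap bands, and Ćmiel, Szkutnik and Wojdyła (2018) treated linear sections.

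More is known for direct density estimation. The classical Gumbel approximation has only logarithmic accuracy (Hall (1991)). Polynomial accuracy can be had from accompanying laws (Konakov and Piterbarg (1984); Konakov, Panov and Piterbarg (2020)), for smooth densities bounded away from zero. It can also be had from the multiplier bootstrap, which avoids limit laws (Chernozhukov, Chetverikov and Kato (2014)). Portier (2026) derives conservative bands, valid on the whole line, from a relative deviation inequality.

Our main result is a single explicit approximation that holds, with an error bound, uniformly over all $F$. The distribution may have atoms or unbounded support, so that $g$ may be unbounded and discontinuous. The interval may start at zero and move with $n$ into the upper tail. The result contains the theorem of WS. The new step uses the form of (1.1): the density $g$ can fluctuate appreciably over one bandwidth only where a monotone tail integral of $F$ drops, and a telescoping argument shows that such places are rare for every $F$.

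Section 2 gives the estimator, the approximation, its sharpness, and bands on the whole of $[0,1]$. Section 3 deals with the optimal width, and the proofs are in the Appendices. The paper is theoretical: constants are not optimized, and adaptation to unknown smoothness is not considered.

## 2. Confidence Bands

### 2.1. Central estimator

Write $G\varphi=\int\varphi\,dG$ and $G_n\varphi=n^{-1}\sum_i\varphi(Z_i)$, and let $\|\cdot\|$ be the norm of $L_2(\mathbb R)$. For $\varphi$ vanishing on $(-\infty,0]$, define

$$A\varphi(z)=\int_0^z(z-w)^{-1/2}\varphi(w)\,dw\quad(z>0),\qquad A\varphi(z)=0\quad(z\le0).$$

Let $K_0$ vanish outside $[0,1]$ and integrate to one. Put $K=AK_0'$ and $K_t(y)=K((y-t)/h)$. The estimator is

$$f_n(t)=\frac{2m}{\pi h^{3/2}}\,G_nK_t,\qquad t\ge0.$$

Since $AK=\pi K_0$, its mean is $h^{-1}\int K_0((x-t)/h)\,dF(x)$. A kernel on $[-1,1]$ is brought to this form by a reflection, a shift of $t$, and a doubling of $h$. The one-sided form allows $t=0$. We study the studentized maximal deviation

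$$M_n[a,b]=\sup_{a\le t\le b}\frac{|f_n(t)-Ef_n(t)|}{\sigma_n(t)},\qquad \sigma_n(t)=\frac{2m\,(G_nK_t^2)^{1/2}}{\pi n^{1/2}h^{3/2}}.$$

It does not involve $m$, and we set it to $\infty$ if $\sigma_n$ vanishes somewhere on $[a,b]$.

### 2.2. Assumptions

Assumptions on the kernel:

**(K1)** $K_0$ and $K$ are absolutely continuous on $\mathbb R$, and $K'\in L_2$.

**(K2)** On $[0,1]$, $K_0$ is a polynomial with zeros of multiplicity at least three at 0 and at 1.

Condition (K2) implies (K1). The kernels of WS, including the biweight, satisfy (K1), but the biweight does not satisfy (K2). For $z\ge2$ we have $K(z)=-\frac12\int(z-w)^{-3/2}K_0(w)\,dw$. Hence $K$ has bounded variation, and

$$|K(z)|\le C(1+z)^{-3/2}\quad(z\ge0),\qquad |K'(z)|\le Cz^{-5/2}\quad(z\ge2).\tag{2.1}$$

The approximation theorem needs no assumption on $F$. Bands for $f$ also need control of the bias. For $\beta>0$ and $k=\lceil\beta\rceil-1$, let $\Sigma(\beta,L)$ be the set of densities on $[0,1]$ with $f\le L$ and $|f^{(k)}(x)-f^{(k)}(y)|\le L|x-y|^{\beta-k}$. They need not vanish at either endpoint. For this class we assume:

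**(K3)** Condition (K2) holds, and $\int z^jK_0(z)\,dz=0$ for $1\le j\le k$.

A suitable polynomial multiple of $z^3(1-z)^3$ satisfies (K3).

### 2.3. Main results

For $n\ge3$, $h>0$ and $0\le a<b$, put

$$T=\frac{b-a}h,\qquad \gamma=\inf_{[a,\,b+3h]}g,\qquad N=nh\gamma,\qquad\lambda=\frac{\|K'\|^2}{\|K\|^2},$$

$$\Psi_T(u)=\exp\Big\{-\frac{T\lambda^{1/2}}\pi e^{-u^2/2}\Big\},\qquad \Delta_n=\sup_{u\ge0}\big|P(M_n[a,b]\le u)-\Psi_T(u)\big|.$$

Thus $\Delta_n$ measures how far $M_n^2/2-\log(T\lambda^{1/2}/\pi)$ is from the standard Gumbel law.

**Theorem 1.** *(i) Under* (K2)*, there are $c,C>0$, depending only on $K_0$, such that for every $F$, $n$, $h$, $a$, $b$ with $T\ge3$ and $\gamma>0$,*

$$\Delta_n\le C\left\{T^{-c}\log^2\frac1{h\gamma}+\frac{(\log n)^{3/2}}{N^{1/2}}\right\}.$$

*(ii) Under* (K1)*, $\Delta_n\to0$ along every sequence of $(F,h,a,b)$ with $T\to\infty$, $N/(\log n)^3\to\infty$ and $\liminf(b-a)\gamma>0$.*

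If $F$ is fixed and $b$ lies below the right endpoint of its support, then (1.1) keeps $\gamma$ away from zero as $h\to0$. The Gumbel limit therefore holds for *every* $F$ under the bandwidth conditions of WS, namely $h\to0$ and $nh/(\log n)^3\to\infty$. If also (K2) holds and $h=n^{-\varrho}$ with $0<\varrho<1$, the error is polynomially small.

Under the assumptions of WS, $g$ is Lipschitz, so $GK_t^2=hg(t)\|K\|^2\{1+O(h)\}$. By (A.4) below, their normalization then changes $M_n$ by a factor $1+o_p(1/\log(1/h))$, and part (ii) yields their theorem. One constant must be corrected. The factor $b-a$ in their $C_{K,2}$ should be $(b-a)^2$, as the stationary process at the end of their proof also shows.

The power of the logarithm in Theorem 1 is sharp.

**Proposition 1.** *Assume* (K1) *and $\int K^3\neq0$. Let $f(x)=(1-x)^{-1/2}/2$ on $(0,1)$, so that $g=1$ there. If $[a,b]=[0,1/2]$ and $nh=(\log n)^\kappa$ with $2<\kappa<3$, then $\Delta_n\to1$.*

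To construct bands, estimate $m$ by

$$\hat m=\frac{\pi}{2G_n\varphi_n},\qquad \varphi_n(y)=\min(y^{-1/2},n^{1/2}).$$

Let $K^*$ be obtained from $K_0(1-\cdot)$ as $K$ is from $K_0$. For $h\le1/2$, set $K_{t,h}=K_t$ if $t\le1-h$, and $K_{t,h}(y)=K^*((y-t+h)/h)$ if $t>1-h$. Let $V$ be the larger of the total variations of $K$ and $K^*$, and let $\varepsilon_n=(\log n)/n$. Define

$$\hat f_n(t,h)=\frac{2\hat m}{\pi h^{3/2}}G_nK_{t,h},\qquad s_n(t,h)=\frac{2\hat m}{\pi h^{3/2}}\Big\{3(V\varepsilon_nG_n|K_{t,h}|)^{1/2}+26V\varepsilon_n\Big\}.$$

**Corollary 1.** *Assume* (K3)*, and fix $\alpha\in(0,1)$. Let $h=n^{-\varrho}$ and $k_n=\lceil n^{1-\delta}\rceil$, where $1/(2\beta+2)<\varrho<1/2$ and $0<\delta<\min\{\varrho,(2\beta+2)\varrho-1\}$. With $Z_{(j)}$ the order statistics, put $\hat b=Z_{(n-k_n)}-3h$ and*

$$u(b)=\Big[2\log\frac{b\lambda^{1/2}}{\pi h\log\{1/(1-\alpha)\}}\Big]^{1/2},$$

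*with $u(b)=0$ where this is undefined. Let*

$$w_n(t)=\begin{cases}u(\hat b)\,(\hat m/m)\,\sigma_n(t),&t\le\hat b,\\ 2s_n(t,h)+h^\beta\log n,&t>\hat b.\end{cases}$$

*Then, for every $L$, there are $c,C>0$ such that, for all large $n$,*

$$\sup_{f\in\Sigma(\beta,L)}\Big|P\big(|\hat f_n(t,h)-f(t)|\le w_n(t)\ \text{for all }t\in[0,1]\big)-(1-\alpha)\Big|\le Cn^{-c}.$$

*Moreover, $\sup_tw_n(t)\le C\varepsilon_n^{1/2}/h$ with probability at least $1-4n^{-2}$.*

The factor $m$ cancels in $w_n$. The band requires neither resampling nor knowledge of $L$ or of the endpoint of the support. Its width has the same order as that of the band of WS.

## 3. Width of the Bands

Undersmoothing gives the exact level at the price of some width. If $L$ is known, the bias can be bounded instead, and bands for different bandwidths can be intersected, as in Dümbgen (2003). Let $\mathcal H$ be the set of powers of two in $[1/n,1/\log n]$, and let $B=L\int|K_0|$. Define

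$$\mathcal C_n(t)=\bigcap_{h\in\mathcal H}\Big[\hat f_n(t,h)\pm\{2s_n(t,h)+Bh^\beta\}\Big],\qquad\omega(t,h)=P(|Z_1-t|\le h).$$

In the next theorem, $|\cdot|$ applied to an interval denotes its length.

**Theorem 2.** *(i) Assume* (K3)*. There are $n_0$ and $C$, depending only on $\beta,L,K_0$, with the following property. For $n\ge n_0$ and $f\in\Sigma(\beta,L)$, with probability at least $1-4n^{-2}$, all $t\in[0,1]$ satisfy $f(t)\in\mathcal C_n(t)$ and*

$$|\mathcal C_n(t)|\le C\min_{h\in\mathcal H}\Big[h^\beta+h^{-3/2}\big\{(\varepsilon_n\omega(t,h))^{1/2}+\varepsilon_n\big\}\Big].$$

*(ii) For any $c_0,\eta>0$ there is $c=c(\beta,L,c_0,\eta)>0$ with the following property. Let $\mathcal D_n$ be any band that covers each $f\in\Sigma(\beta,L)$ with probability at least $1-\alpha$. Let $f_0\in\Sigma(\beta,L/2)$ have profile density $g_0$. Suppose that a closed interval $J\subset[0,1]$ and $0<h\le|J|$ satisfy*

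$$\inf_Jf_0\ge c_0h^\beta,\qquad c_0nh^{2\beta+2}\le\log(1+|J|/h)\,\inf_Jg_0.$$

*Then $P_{f_0}\big(\sup_{t\in J}|\mathcal D_n(t)|\ge ch^\beta\big)\ge1-2\alpha-\eta$.*

Since $\omega(t,h)\le Ch$, the width in (i) is $O(\varepsilon_n^{\beta/(2\beta+2)})$ on all of $[0,1]$. By (ii), for $\alpha<1/2$ this order cannot be improved on any fixed interval where $f_0>0$.

The band is narrower near the right endpoint. Suppose that $f_0(x)\asymp(1-x)^\kappa$ near 1, with $0\le\kappa\le\beta$. Then $g_0(y)\asymp(1-y)^{\kappa+1/2}$. At distance $d$ from 1, part (i) bounds the width by a multiple of

$$\big\{\varepsilon_n\max(d,d_n)^{\kappa+1/2}\big\}^{\beta/(2\beta+2)},\qquad d_n=\varepsilon_n^{1/(2\beta+3/2-\kappa)}.$$

Now take $J=[1-2d,1-d]$ in (ii), with $d$ small. This order is optimal on $J$ whenever $d/d_n$ exceeds a fixed positive power of $n$. It is optimal up to a logarithmic factor whenever $d\ge d_n$.

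## Appendix A: Proof of Theorem 1

The proof passes from the empirical process to a Gaussian process, and then to a stationary one. The second passage is the new part. In this appendix, constants depend only on $K_0$, and $W$ is white noise on $\mathbb R$. We start with three lemmas of a known type.

**Lemma 1.** *Let $t\mapsto\xi_t\in L_2$ be an absolutely continuous curve of length $\ell$ on a compact interval, with $\|\xi_t\|\le s$. Then, for $u\ge1$,*

$$P\big(\sup_t|W(\xi_t)|>us\big)\le2(1+2u^2\ell/s)\,e^{-u^2/2}.$$

*Proof.* Take $s=1$ and $X(t)=W(\xi_t)$. We have $\sup e^{uX}\le e^{uX(t_0)}+u\int|X'|e^{uX}dt$. A Gaussian change of measure gives

$$E|X'(t)|e^{uX(t)}=e^{u^2\|\xi_t\|^2/2}E\big|X'(t)+u\langle\xi_t,\xi_t'\rangle\big|\le e^{u^2/2}(1+u)\|\xi_t'\|.$$

Apply Markov's inequality to $\sup e^{uX}$, and repeat for $-X$. ∎

**Lemma 2.** *On an event $\Omega_n$ of probability at least $1-2n^{-2}$, every interval $I$ satisfies $|G_n(I)-G(I)|\le3(\varepsilon_nG(I))^{1/2}+8\varepsilon_n$. On $\Omega_n$, every continuous $\varphi$ that vanishes at $\pm\infty$ and has total variation at most $V$ satisfies*

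$$|G_n\varphi-G\varphi|\le3(V\varepsilon_nG|\varphi|)^{1/2}+8V\varepsilon_n,\qquad \big|(G_n|\varphi|)^{1/2}-(G|\varphi|)^{1/2}\big|\le6(V\varepsilon_n)^{1/2}.$$

*Proof.* Reduce to uniform $G$. For the at most $n^2$ intervals with endpoints of the form $i/n$, Bernstein's inequality bounds the deviation by $(8\varepsilon_nG(I))^{1/2}+4\varepsilon_n/3$, each with failure probability at most $2n^{-4}$. Any interval can be approximated within $2/n$, from inside and from outside, by such intervals. This gives the first claim.

For $\varphi\ge0$, the set $\{\varphi>s\}$ consists of at most $\#\{\varphi=s\}$ intervals. The integral of this count over $s$ is the total variation of $\varphi$. Integrate the interval bound over $s$ and use the Cauchy–Schwarz inequality. For general $\varphi$, treat the positive and negative parts in this way. The last claim follows by applying the preceding one to $|\varphi|$ and solving a quadratic inequality. ∎

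Put $\nu(u)=\lambda^{1/2}e^{-u^2/2}/\pi$. For large $T$, define $u_1$ by $T\nu(u_1)=\log T$, and let $u_2=(3\log T)^{1/2}$. Then $\Psi_T(u_1)=1/T$ and $1-\Psi_T(u_2)\le CT^{-1/2}$. By monotonicity, it suffices to compare distribution functions with $\Psi_T$ on $[u_1,u_2]$. Note also that $0\le\Psi_T'(u)\le u$.

**Lemma 3.** *Let $X(t)=W(K(\cdot-t))/\|K\|$. As $T\to\infty$, the quantity $\sup_{u\ge0}|P(\sup_{[0,T]}|X|\le u)-\Psi_T(u)|$ tends to zero under* (K1)*, and is $O(T^{-c})$ under* (K2)*.*

*Proof.* The covariance satisfies $r(s)=1-\lambda s^2/2+o(s^2)$ at zero and $r(s)=O(s^{-3/2})$ at infinity. For such a stationary process, Corollary A1 of Bickel and Rosenblatt (1973) states the Gumbel limit of $\sup_{[0,T]}|X|$, which is the first claim.

One-sided versions of the second claim are known (Kratz and Rootzén (1997)). We prove the two-sided version by conditioning on a crossing, as in Leadbetter, Lindgren and Rootzén (1983, Chap. 10). Under (K2) the spectral density at frequency $\omega$ is $O(|\omega|^{-7})$, so $X$ has $C^2$ paths. Rice's formula gives

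$$P\big(\sup_{[0,S]}|X|>u\big)\le(S+C)\nu(u),\qquad u\ge1.\tag{A.1}$$

We claim that there is $\theta\in(0,1/4)$ such that, for $S=T^\theta$ and $u\ge(\log T)^{1/2}$,

$$P\big(\sup_{[0,S]}|X|>u\big)\ge(1-CT^{-c})S\nu(u).\tag{A.2}$$

Write $X(t-s)=r(s)X(t)+\lambda^{-1}r'(s)X'(t)+R_t(s)$. The residual $R_t$ is independent of $(X(t),X'(t))$, and $R_t(0)=R_t'(0)=0$. For $x_0=\epsilon(\log T)^{1/2}$, let

$$E_t=\Big\{0<X'(t)<x_0,\ \ \sup_{[0,1]}|R_t''|<x_0,\ \ \sup_{[0,S]}|R_t|<x_0\Big\}.$$

Choose $s_0\le1$ such that $r\ge0$, $r'\le0$ and $1-r(s)\ge\lambda s^2/4$ on $(0,s_0]$. We also have $\sup_{s\ge s_0}|r(s)|<1$ and $|r'|\le\lambda^{1/2}$.

Suppose that $X(t)=u$ and $E_t$ occurs. For $s\le s_0$,

$$-C\epsilon u\le X(t-s)\le u-\lambda us^2/4+\epsilon us^2/2.$$

For $s_0\le s\le S$, we have $|X(t-s)|\le u\sup_{s\ge s_0}|r|+C\epsilon u$. If $\epsilon$ is small enough, it follows that $|X(t-s)|<u$ for all $0<s\le S$.

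Consequently $(0,S)$ contains at most one such point $t$, for $X$ and $-X$ together, and its presence implies $\sup_{[0,S]}|X|>u$. By the area formula and Fubini's theorem, for almost every $u$ the expected number of such points is

$$S\nu(u)\big(1-e^{-x_0^2/(2\lambda)}\big)\,P\Big(\sup_{[0,1]}|R_0''|<x_0,\ \sup_{[0,S]}|R_0|<x_0\Big).$$

The first condition on $R_0$ fails with probability at most $Ce^{-cx_0^2}$, by Fernique's theorem. The second fails with probability at most $CST^{-\epsilon^2/2}\log T$, by Lemma 1. Taking $\theta=\epsilon^2/4$ proves (A.2) for almost every $u$, and monotonicity extends it to all $u$ in its range.

Next let $D=S^{1/2}$ and $K_D=K\chi(\cdot/D)$. Here $\chi$ is a fixed Lipschitz function with values in $[0,1]$, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. Put $X_D(t)=W(K_D(\cdot-t))/\|K\|$. By (2.1), $\|K-K_D\|+\|K'-K_D'\|\le C/D$. Lemma 1 therefore gives

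$$\sup_{[0,T]}|X-X_D|\le\delta_0:=C(\log T)^{1/2}/D$$

outside an event of probability $CT^{-2}$.

Place $\lfloor T/(S+D)\rfloor$ intervals of length $S$ in $[0,T]$, separated by gaps of length $D$. Let $u\in[u_1,u_2]$. By (A.1), $|X|$ exceeds $u$ outside these intervals with probability $O(T^{-c})$. The restrictions of $X_D$ to the intervals are independent. By (A.1) and (A.2), on each of them $|X_D|$ exceeds $u\pm\delta_0$ with probability $S\nu(u)\{1+O(T^{-c})\}+O(T^{-2})$. Multiplying the complementary probabilities gives $\exp\{-T\nu(u)\}+O(T^{-c})$. ∎

We now prove the theorem. Dividing the observations by $h$ preserves the form of (1.1), so we may take $h=1$. Then $T=b-a$, $N=n\gamma$ and $T\gamma\le1$. Put $\Lambda=\log(1/\gamma)\ge\log T$. We may assume that $T$ and $N/(\log n)^3$ exceed large constants. In particular, $T\le n$.

Let $\mu=F/(2m)$, so that $\int x^{1/2}d\mu=1/2$. For $t\ge0$, Fubini's theorem gives

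$$G\varphi(\cdot-t)=\int A\varphi(x-t)\,d\mu(x).\tag{A.3}$$

Put $v(t)=GK_t^2$ and $w(t)=\int K'(y-t)^2g(y)\,dy$. On $[a,b]$, $v(t)\ge\gamma\int_0^3K^2\ge c\gamma$.

**Step 1: Gaussian approximation.** On $\Omega_n$, Lemma 2 gives

$$\sup_{[a,b]}|G_nK_t^2/v(t)-1|\le C\{(\log n)/N\}^{1/2}.\tag{A.4}$$

By Komlós, Major and Tusnády (1975), there is a Brownian bridge $B_n$ such that $\sup|n^{1/2}(G_n-G)-B_n\circ G|\le Cn^{-1/2}\log n$ with probability at least $1-n^{-2}$. Integration by parts transfers this bound to the integrals of $K_t$, because $K$ has bounded variation.

Let $\zeta_t=K_tg^{1/2}/v(t)^{1/2}$, and let $\Pi$ be the projection of $L_2$ onto the orthogonal complement of $g^{1/2}$. The process $v(t)^{-1/2}\int K_t\,d(B_n\circ G)$ has the same law as $Y(t)=W(\Pi\zeta_t)$. Put $M_Y=\sup_{[a,b]}|Y|$ and $\delta_1=CN^{-1/2}\log n$. Then, for $u\le u_2$,

$$P(M_Y\le u-\delta_1)-3n^{-2}\le P(M_n\le u)\le P(M_Y\le u+\delta_1)+3n^{-2}.\tag{A.5}$$

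**Step 2: Length of the curve.** Split $[a,b]$ into blocks $I_j=[j,j+1]\cap[a,b]$, where $j=a,a+1,\dots$ and $j<b$. On $I_j$ the curve $\Pi\zeta_t$ has length at most $\ell_j=\int_{I_j}(w/v)^{1/2}dt$. Since $\int w\le\|K'\|^2$, any set $\mathcal J$ of blocks satisfies

$$\sum_{j\in\mathcal J}\ell_j\le C(\#\mathcal J/\gamma)^{1/2}.\tag{A.6}$$

Under (K2) we show the bound

$$\ell_j\le C\Lambda.\tag{A.7}$$

Let $U(y)=\int_{(y,\infty)}(1+x-y)^{-1/2}d\mu(x)$. Applying (A.3) to the indicator of $[0,1]$ gives $U(y)\ge c\gamma$ on $[a,b+2]$.

Let $p\ge3$ be the multiplicity of the zero of $K_0$ at 0, and put $q=2p-1/2$. Near zero, $|K(z)|\asymp z^{p-1/2}$ and $|K'(z)|\le Cz^{p-3/2}$. Together with (2.1), this gives

$$A(K^2)(z)\ge cz^q,\qquad A(K'^2)(z)\le Cz^{q-2}\qquad(0<z\le2),$$

$$A(K^2)(z)\ge cz^{-1/2},\qquad A(K'^2)(z)\le Cz^{-1/2}\qquad(z\ge1).$$

On $[j,j+1]$, define the decreasing convex function

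$$Q(t)=\int_{(t,j+2]}(x-t)^q\,d\mu(x)+U(j+2)e^{j-t}.$$

By (A.3), $v\ge cQ$ and $w\le CQ''$ on $I_j$. Both $Q$ and $|Q'|$ lie in $[c\gamma,C]$, the upper bound coming from $\int x^{1/2}d\mu=1/2$. The Cauchy–Schwarz inequality now proves (A.7):

$$\ell_j^2\le C\int_j^{j+1}\frac{Q''}{|Q'|}\int_j^{j+1}\frac{|Q'|}{Q}=C\log\frac{Q'(j)}{Q'(j+1)}\,\log\frac{Q(j)}{Q(j+1)}\le C\Lambda^2.$$

**Step 3: Irregular blocks are rare.** Let $R=\lceil T^{1/8}\rceil$, and define the nonincreasing function

$$H(y)=\int_{(y,\infty)}(x-a+T)^{-1/2}\,d\mu(x),\qquad y\ge a.$$

Then $H(a+1)\le1/2$ and $H(b)\ge cT^{-1/2}U(b)\ge c\gamma^{3/2}$. Call block $j$ *regular* if

$$a+1\le j\le b-R\qquad\text{and}\qquad\mu((j,j+R])\le H(j+R)/R.$$

Suppose that the first condition holds and the second fails. Then $H(j)-H(j+R)\ge H(j+R)/\{R(2T)^{1/2}\}$, and so

$$\log H(j)-\log H(j+R)\ge c/(RT^{1/2}).$$

Summed over all $j$ in $[a+1,b-R]$, the left sides total at most $R\log\{H(a+1)/H(b)\}\le CR\Lambda$. Hence

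$$\#\{\text{irregular blocks}\}\le CR^2T^{1/2}\Lambda+R+2\le CT^{3/4}\Lambda.\tag{A.8}$$

**Step 4: Regular blocks are almost stationary.** Let block $j$ be regular, let $t\in I_j$, and put $g_j=\int_{(j+R,\infty)}(x-j)^{-1/2}d\mu(x)$. Then $H(j+R)\le g_j\le1/2$. We claim that

$$\int K_t(y)^2\,|g(y)-g_j|\,dy\le Cg_j/R.\tag{A.9}$$

Split (1.1) at $x=j+R$. The function $A(K^2)$ is bounded, so the part with $x\le j+R$ contributes at most $C\mu((j,j+R])\le Cg_j/R$.

For the other part, put $s=x-j>R$ and $\vartheta=t-j\in[0,1]$. With negative powers of nonpositive numbers read as zero,

$$\int_0^\infty K(z)^2\big|(s-\vartheta-z)^{-1/2}-s^{-1/2}\big|\,dz\le Cs^{-3/2}\le Cs^{-1/2}/R.$$

Indeed, for $z\le s/4$ the difference is at most $C(1+z)s^{-3/2}$, and $\int K^2(1+z)\,dz<\infty$. The range $z>s/4$ contributes $O(s^{-5/2})$, by (2.1). Integration with respect to $\mu$ proves (A.9).

Since $(g^{1/2}-g_j^{1/2})^2\le|g-g_j|$, it follows that $v(t)\ge cg_j$ and that $\zeta_t$ is within $CR^{-1/2}$ of $K_t/\|K\|$ in $L_2$. Also, (A.3) and $AK=\pi K_0$ give $|GK_t|\le C\mu((j,j+2])\le Cg_j/R$. Thus $|\langle\zeta_t,g^{1/2}\rangle|\le C/R$. Altogether, on regular blocks,

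$$\big\|\Pi\zeta_t-K_t/\|K\|\big\|\le CT^{-1/16}.\tag{A.10}$$

**Step 5: Conclusion.** Let $\delta_2=CT^{-1/16}(\log T)^{1/2}$ and $u_0=u_1-1/u_1$. Consider the event that $|Y-X|\le\delta_2$ on all regular blocks and $\max(|Y|,|X|)\le u_0$ on all irregular blocks.

Apply Lemma 1 block by block. On regular blocks use (A.10) and the level $(6\log T)^{1/2}$. On irregular blocks use $e^{-u_0^2/2}\le CT^{-1}\log T$. The event fails with probability at most

$$e_T=CT^{-2}\sum_j(1+\ell_j)+CT^{-1}(\log T)^2\sum_{j\text{ irregular}}(1+\ell_j).$$

On the event, $\max(M_Y,u_0)$ and $\max(\sup_{[a,b]}|X|,u_0)$ differ by at most $\delta_2$. Our initial assumptions ensure that $\delta_1+\delta_2\le1/u_1$. Combining this with (A.5) and $\Psi_T'(u)\le u$, we obtain

$$\Delta_n\le\sup_{u\ge0}\Big|P\big(\sup_{[0,T]}|X|\le u\big)-\Psi_T(u)\Big|+e_T+C(\delta_1+\delta_2)(\log T)^{1/2}+3n^{-2}+CT^{-1/2}.$$

Under (K2), (A.7) and (A.8) give $e_T\le CT^{-1/8}\Lambda^2$, and Lemma 3 completes the proof of (i). In case (ii), $1/\gamma=O(T)$ and $\Lambda=O(\log T)$. Then (A.6) and (A.8) give $e_T\to0$, and Lemma 3 completes the proof. ∎

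## Appendix B: Remaining Proofs

### Proof of Proposition 1

Let $u=(2\log n)^{1/2}$. Since $\Psi_T(u)\to1$, it suffices to show that $P(M_n\le u)\to0$.

Take $D=(\log n)^3$, with $K_D$ as in Lemma 3, and consider the points $t_i=iDh\le1/2$. By Lemma 2 and (2.1), on $\Omega_n$ replacing $K$ with $K_D$ changes $n(G_n-G)K_{t_i}$ and $nG_nK_{t_i}^2$ by $O(1)$, uniformly in $i$.

The same is true, with probability tending to one, when the sample size is replaced by an independent Poisson($n$) variable. Indeed, at most $n^{0.6}$ points are added or removed, and some window $[t_i,t_i+Dh]$ receives three of them with probability at most $n(n^{0.6}Dh)^3\to0$.

Denote the two modified sums by $S_i$ and $V_i$. The pairs $(S_i,V_i)$ are independent and identically distributed. Let $\bar V=EV_i=N\int K_D^2$, $\sigma=-\operatorname{sign}\int K^3$ and $u'=u+1/u$. Define

$$E_i=\big\{\sigma S_i\ge u'(V_i+\bar V)/(2\bar V^{1/2})\big\}.$$

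We have $(V_i+\bar V)/(2\bar V^{1/2})\ge V_i^{1/2}$, and the margin $\bar V^{1/2}/u\to\infty$ absorbs the $O(1)$ changes. So any one of the events $E_i$ implies $M_n>u$.

The event $E_i$ says that a centred Poisson integral is at least $u'\bar V^{1/2}$. The integrand is $\psi=\sigma K_D-u'K_D^2/(2\bar V^{1/2})$, and the cumulants of order $k\ge2$ are $N\int\psi^k$. Put $\theta=\sigma N\bar V^{-3/2}\int K_D^3$, so that $-\theta\asymp N^{-1/2}$. The standardized threshold is $x=u'\{1+\theta u'/2+O(u^2/N)\}$, and the third standardized cumulant is $\theta+O(u/N)$.

We use Cramér's theorem in cumulant form (Saulis and Statulevičius (1991, Lemma 2.3)). If a standardized variable $\xi$ has cumulants $|\Gamma_k|\le k!\,\Delta^{2-k}$ for $k\ge3$, then for $1\le x\le c\Delta$, with $\Phi$ the standard normal distribution function,

$$\log P(\xi\ge x)=\log\{1-\Phi(x)\}+\Gamma_3x^3/6+O(x^4/\Delta^2+x/\Delta).$$

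Here $\Delta\asymp N^{1/2}$ and $u^4/N\to0$. Therefore

$$\log P(E_i)=-u^2/2-\theta u^3/3-\log u+O(1)\ge-\log n+c(\log n)^{(3-\kappa)/2}.$$

There are at least $cn/(\log n)^6$ independent events $E_i$, so one of them occurs with probability tending to one. ∎

### Proof of Theorem 2(i)

From now on, constants may also depend on $\beta$ and $L$. On $\Sigma(\beta,L)$ we have $(8L)^{-1/2}\le m\le1$ and $g\le C$. Since $EZ_1^{-1/2}=\pi/(2m)$, it follows that $|G\varphi_n-\pi/(2m)|\le Cn^{-1/2}$. Also $G\varphi_n^2\le C\log n$. By Bernstein's inequality,

$$|\hat m/m-1|\le Cn^{-1/2}\log n\tag{B.1}$$

with probability at least $1-2n^{-2}$. We work on the intersection $\Omega_n'$ of this event with $\Omega_n$.

Let $f_h(t)=2mGK_{t,h}/(\pi h^{3/2})$. It equals $\int K_0(z)f(t\pm hz)\,dz$, with the minus sign when $t>1-h$. Taylor's formula gives $|f_h-f|\le Bh^\beta$. By Lemma 2,

$$|\hat f_n-(\hat m/m)f_h|\le s_n,\qquad s_n\ge ch^{-3/2}(\varepsilon_nG|K_{t,h}|)^{1/2}.$$

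Further, $|f_h|\le C\min(1,h^{-3/2}G|K_{t,h}|)\le C(h^{-3/2}G|K_{t,h}|)^{1/2}$. Hence (B.1) gives $|\hat m/m-1|\,|f_h|\le Ch^{3/4}(\log n)^{1/2}s_n$. This is at most $s_n$ when $h\le1/\log n$ and $n$ is large. Thus

$$|\hat f_n(t,h)-f(t)|\le2s_n(t,h)+Bh^\beta\qquad(0\le t\le1,\ h\le1/\log n),\tag{B.2}$$

which proves coverage.

By (2.1), $A|K|\le C\,A1_{[0,1]}$, and the same holds for $K^*$. So (A.3), after rescaling, gives $G|K_{t,h}|\le C\omega(t,h)$. Lemma 2 now yields

$$s_n(t,h)\le Ch^{-3/2}\{(\varepsilon_n\omega(t,h))^{1/2}+\varepsilon_n\},\tag{B.3}$$

and the width bound follows. ∎

### Proof of Corollary 1

Constants here may also depend on $\alpha$, $\varrho$ and $\delta$. By (B.2), on $\Omega_n'$ the band covers $f$ at all $t>\hat b$, once $\log n\ge B$.

Let $\bar G=1-G$ and $p_n=k_n/n$. Since $F$ is supported on $[0,1]$,

$$\bar G(y)=\frac1m\int_{(y,1]}(x-y)^{1/2}dF(x)\le2g(y).\tag{B.4}$$

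By Lemma 2, $|\bar G(Z_{(n-k_n)})/p_n-1|\le\eta_n:=C(\varepsilon_n/p_n)^{1/2}$ on $\Omega_n$. Define nonrandom $b_\pm$ by $\bar G(b_\pm+3h)=p_n(1\mp\eta_n)$. Then $b_-\le\hat b\le b_+<1-3h$ on $\Omega_n$, and $b_-\ge c$ because $g\le C$.

Inequality (B.4) says that the hazard rate of $G$ is at least $1/2$. Therefore $b_+-b_-\le C\eta_n$ and $0\le u(b_+)-u(b_-)\le C\eta_n$. It also gives $g\ge p_n/4$ on $[0,b_++3h]$.

By (A.4), $\sigma_n(t)\ge c(p_n/n)^{1/2}/h$ on $[0,b_+]$. With (B.1) and the bias bound, on $\Omega_n'$ we obtain

$$\Big|\sup_{[0,\hat b]}\frac{|\hat f_n-f|}{(\hat m/m)\sigma_n}-M_n[0,\hat b]\Big|\le C\,\frac{h\log n+n^{1/2}h^{\beta+1}}{p_n^{1/2}}\le Cn^{-c}.$$

So, on $\Omega_n'$, coverage is implied by $M_n[0,b_+]\le u(b_-)-Cn^{-c}$, and it implies $M_n[0,b_-]\le u(b_+)+Cn^{-c}$.

Theorem 1(i) applies to both intervals, with $T\asymp n^\varrho$ and $N\ge n^{1-\varrho-\delta}/4$. Since $\Psi_{b/h}(u(b))=1-\alpha$, both events have probability $1-\alpha+O(n^{-c})$.

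The width bound follows from (B.3), from $\omega(t,h)\le Ch$, and from $G_nK_t^2\le Ch$ on $\Omega_n$. ∎

### Proof of Theorem 2(ii)

We test $f_0$ against a mixture of local perturbations, a standard device for bands (see Dümbgen (2003)). Fix a smooth $\phi$ supported in $(0,1)$ with $\phi(1/2)=1$ and $\int\phi=\int z\phi(z)\,dz=0$.

Let $j_0=\min J$, $M=\lfloor|J|/h\rfloor$, $t_i=j_0+(i-1)h$ and $\gamma_J=\inf_Jg_0$. For small $c$, the functions

$$f_i=f_0+ch^\beta\phi((\cdot-t_i)/h),\qquad i=1,\dots,M,$$

belong to $\Sigma(\beta,L)$. Their profile densities are $g_i=(g_0+d_i)/(1+e_i)$, where

$$d_i(y)=\frac1{2m_0}\int_y^\infty(x-y)^{-1/2}(f_i-f_0)(x)\,dx,\qquad e_i=\int_0^\infty d_i,$$

and $m_0$ is the mean radius under $f_0$. The function $d_i$ vanishes for $y\ge t_i+h$. The moment conditions on $\phi$ give

$$|d_i(y)|\le Cch^{\beta+1/2}(1+|y-t_i|/h)^{-5/2},\qquad|e_i|\le Cch^{\beta+3/2}\le1/2.$$

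Next we bound $g_0$ from below to the left of $J$. Integrating (1.1) over $[j_0,j_0+h]$ gives $\gamma_J\le C\int_{j_0}^1(h+x-j_0)^{-1/2}f_0(x)\,dx$. For $y<j_0<x$, we have $x-y\le(h+x-j_0)\{1+(j_0-y)/h\}$. Consequently,

$$g_0(y)\ge C^{-1}\gamma_J(1+|y-t_i|/h)^{-1/2}\qquad(0\le y\le t_i+h).$$

It follows that

$$\Big|\int d_id_j/g_0\Big|\le Cc^2h^{2\beta+2}\gamma_J^{-1}(1+|i-j|)^{-2}.$$

Since $Mh\gamma_J\le1$, we also have $|e_ie_j|\le Cc^2h^{2\beta+2}/(\gamma_JM)$.

Put $\theta_{ij}=\max\{(1+|i-j|)^{-2},1/M\}$, so that $\theta_{ij}\le1$ and $\sum_{i,j}\theta_{ij}\le CM$. The hypothesis on $h$ gives

$$n\Big(\int\frac{g_ig_j}{g_0}-1\Big)=n\,\frac{\int d_id_j/g_0-e_ie_j}{(1+e_i)(1+e_j)}\le\tau\,\theta_{ij}\log(1+M),\qquad\tau=Cc^2/c_0.$$

Let $\bar P$ be the average of the sample laws $P_{f_i}$. For $\tau\le1$, convexity of the exponential and Bernoulli's inequality give

$$\chi^2(\bar P,P_{f_0})\le M^{-2}\sum_{i,j}\big\{(1+M)^{\tau\theta_{ij}}-1\big\}\le\frac CM\{(1+M)^\tau-1\}\le C\tau.$$

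For small $c$, the total variation distance between $\bar P$ and $P_{f_0}$ is therefore at most $\eta$.

Let $E$ be the event that $\mathcal D_n$ covers $f_0$ and has width less than $ch^\beta$ throughout $J$. On $E$ the band covers none of the $f_i$, so $\bar P(E)\le\alpha$ and $P_{f_0}(E)\le\alpha+\eta$. The band misses $f_0$ with probability at most $\alpha$, and the claim follows. ∎
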